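\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\newcommand{\relu}{\mathfrak r}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\size}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Lower bounds beyond shallow neural networks:\\
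A proof that two hidden layers with a smooth and polynomially bounded first layer can fail to overcome the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For bounded target functions with polynomial Lipschitz constants and for regular input distributions, the known exponential depth separations for artificial neural networks (ANNs) compare one hidden layer with two. We separate two hidden layers from three under the standard normal distribution, for the logistic, tanh, softplus, GELU, and swish activations, when a polynomial bound on the first-layer weights is prescribed. For all $\kappa\ge0$ and $\delta\in(0,1]$ we give explicit smooth functions $f_d\colon\R^d\to[-1,1]$, depending on $\kappa$ and $\delta$, with polynomially bounded gradients. Three hidden layers approximate them with polynomially many parameters, all in $[-1,1]$. Two hidden layers need $\exp(\Omega(d^\delta))$ parameters to reach the error $1/2$ if the first-layer weight vectors have norm at most $d^\kappa$ and all parameters are bounded by $\exp(d^\delta)$. For $\kappa\ge1/2$ and small $\delta$, the admitted first-layer weights exceed the Lipschitz constant of $f_d$ on the bulk of the distribution by almost $\sqrt d$. An analogous separation holds for ReLU ANNs with parameters up to $\exp(cd^\delta)$ in every layer, provided that their first-layer hyperplanes are displaced by independent Gaussian noise of size $d^{-\kappa}$. The ReLU problem without noise remains open. The main tool is a version of the method of shifted partial derivatives which is stable under $L^2$-errors.
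\end{abstract}

\tableofcontents

\section{Introduction}

Many proofs that artificial neural networks (ANNs) overcome the curse of dimensionality use a large number of hidden layers, and it is natural to ask which of these layers are needed. Grohs et al.~\cite{GIJK} studied this question in $L^2$ with respect to the standard normal distribution. They found functions which ReLU ANNs with polynomially bounded parameters approximate efficiently with a number of hidden layers of order $d$, but not of order $d^{1-\delta}$. These functions have norm one and are supported on an exponentially unlikely set. The lower bound holds because insufficiently deep ANNs cannot produce the exponentially large values involved.

Other general separations also use an exponential scale. We refer to Telgarsky~\cite{Tel} and Gonon et al.~\cite{GGJ} for bounded targets with exponentially many oscillations, and to Safran~\cite{Saf} for a separation of all adjacent depths under distributions supported at exponential radius. A separation of constant from logarithmic depth in a different setting is given in Ren et al.~\cite{RWL}.

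When the size of the target, its Lipschitz constant, and the scale of the inputs are all polynomial in $d$, exponential separations are known between one and two hidden layers. We refer to Eldan \& Shamir~\cite{ES}, Daniely~\cite{Dan}, Venturi et al.~\cite{VJOB}, Safran et al.~\cite{SRV}, Zhu \& Ren~\cite{ZR}, and, for Gaussian inputs, Bortolotto et al.~\cite{BGO}. Vardi \& Shamir~\cite{VS} proved that in this regime a separation of three or more hidden ReLU layers from a larger constant depth would settle open problems on threshold circuits. Their barrier does not cover two hidden layers. An exponential separation of two from three hidden ReLU layers in this regime is posed as an open problem in \cite{Saf}.

We prove such a separation for the usual smooth activations, under a prescribed polynomial bound on the first-layer weights. We are not aware of an earlier result of this kind. Theorem~\ref{thm:intro} is a special case of our main result, Theorem~\ref{thm:main}. For an ANN $\Phi$ we write $\cR_\sigma(\Phi)$ for its realization with activation $\sigma$, $\cH(\Phi)$ for its number of hidden layers, $\cP(\Phi)$ for its number of parameters, $\size\Phi$ for the largest absolute value of a parameter, and $\cW(\Phi)$ for the largest Euclidean norm of a first-layer weight vector. The norm $\|\cdot\|$ is the $L^2$-norm for the standard normal distribution on $\R^d$.

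\begin{theorem}\label{thm:intro}
Let $\kappa\in[0,\infty)$, $\delta\in(0,1]$, and let $\sigma$ be the logistic, tanh, softplus, GELU, or swish activation. Then there exist $C\in(0,\infty)$ and smooth $f_d\colon\R^d\to[-1,1]$, $d\in\N$, such that for all $d\ge C$
\begin{enumerate}
\item it holds for all $x\in\R^d$ that $|\nabla f_d(x)|\le C d^{3\delta/2}\,(1+d^{\kappa+\delta-1/2})\,|x|/\sqrt d$,
\item it holds for all $\varepsilon\in(0,1]$ that
\[
\inf\bigl\{\cP(\Phi)\colon \cH(\Phi)=3,\ \size\Phi\le1,\ \|\cR_\sigma(\Phi)-f_d\|\le\varepsilon\bigr\}\le C(d/\varepsilon)^C,
\]
and
\item it holds that
\[
\inf\left\{\cP(\Phi)\colon
\begin{gathered}
\cH(\Phi)\le2,\ \cW(\Phi)\le d^\kappa,\ \size\Phi\le\exp(d^\delta),\\
\|\cR_\sigma(\Phi)-f_d\|\le 1/2
\end{gathered}\right\}\ge\exp(d^\delta/400).
\]
\end{enumerate}
\end{theorem}

The targets have the form
\begin{equation}\label{eq:introf}
f_d(x)=\cos\Bigl(\,\sum_{l=1}^q\cos\bigl(\omega\ip{y_l}{z_l}\bigr)\Bigr),
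\end{equation}
where $y_1,z_1,\dots,y_q,z_q$ are disjoint blocks of coordinates of $x$ and $q=\lfloor d^\delta/2\rfloor$.

Item (i) bounds the Lipschitz constant on the ball of radius $2\sqrt d$, which has probability at least $1-e^{-d/2}$. If $\kappa\ge1/2$ and $\delta<1/5$, the first-layer weights admitted in item (iii) exceed this bound by a factor of order $d^{(1-5\delta)/2}$. The later weights may be much larger still. The ANNs in item (iii) can therefore be far steeper than the target. For $\kappa\ge1/2$ they can even approximate the whole inner sum in \eqref{eq:introf} at polynomial cost, as Section~\ref{sec:upper} shows. For such $\kappa$, item (iii) includes all ANNs with two hidden layers and parameters in $[-1,1]$, so the two depths are separated under identical constraints on the parameters.

For the ReLU activation $\relu$ a bound on the first-layer weights has little effect, because $\relu$ is homogeneous. We replace it by a stability requirement. Let $\Phi^{\eta,\xi}$ be the ANN obtained from $\Phi$ by translating the hyperplane of the $j$-th first-layer neuron by the distance $\eta\xi_j$, where the $\xi_j$ are independent and standard normal.

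\begin{theorem}\label{thm:intro2}
The constant and the functions in Theorem~\ref{thm:intro} can be chosen such that, in addition, for all $d\ge C$ and $\eta=d^{-\kappa}$
\begin{enumerate}
\item for every $\varepsilon\in(0,1]$ there is an ANN $\Phi$ with $\cH(\Phi)=3$, $\size\Phi\le1$, $\cP(\Phi)\le C(d/\varepsilon)^C$, and $\E\|\cR_\relu(\Phi^{\eta,\xi})-f_d\|^2\le\varepsilon^2$, and
\item every ANN $\Phi$ with $\cH(\Phi)=2$ and $\E\|\cR_\relu(\Phi^{\eta,\xi})-f_d\|^2\le1/4$ satisfies $\max\{\cP(\Phi),\size\Phi\}\ge\exp(d^\delta/6000)$.
\end{enumerate}
\end{theorem}

These results have two limitations. First, the target depends on the exponent $\kappa$, whereas the target in \cite{GIJK} works for all polynomial weight bounds at once. Second, Theorem~\ref{thm:intro2} does not exclude small ReLU ANNs whose accuracy is destroyed by the perturbation. The problem for unperturbed ReLU ANNs from \cite{VS,Saf} is not solved here.

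The lower bounds rest on two arguments. First, we freeze the blocks $z_l$ and move each $y_l$ only in the direction of $z_l$. The target oscillates along these directions. A fixed weight vector is nearly orthogonal to them, so every second-layer neuron becomes, up to a negligible error, a function of one trigonometric polynomial of moderate degree. Second, we show that sums of arbitrary continuous functions of such polynomials need exponentially many terms to correlate with the target. This step uses no bounds on the outer functions or on the coefficients.

The second argument adapts the method of shifted partial derivatives, introduced by Kayal~\cite{Kay} for exact representations by sums of powers of polynomials and developed in Gupta et al.~\cite{GKKS}. Our count of shifted derivatives follows their idea. What we add is a weighting which makes the matrix of shifted derivatives nearly isometric in each variable, so that the rank argument tolerates constant $L^2$-errors. The closest analytic precedent known to us is the tensorized rank test of Zhu \& Ren~\cite{ZR}, which uses derivatives without shifts and applies to ridge functions. Inner-product targets appear in \cite{Dan}. Simplifying the bottom layer by a random restriction is a classical idea in circuit complexity; see, e.g., Razborov \& Wigderson~\cite{RW}.

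Section~\ref{sec:basics} fixes the notation. Section~\ref{sec:torus} contains the rank argument on the torus. In Section~\ref{sec:lower} we transfer it to Gaussian inputs and derive the lower bounds. Section~\ref{sec:upper} constructs the ANNs with three hidden layers. In Section~\ref{sec:main} we combine both parts in Theorem~\ref{thm:main} and deduce Theorems~\ref{thm:intro} and~\ref{thm:intro2}.

\section{Basics on ANNs and the target functions}\label{sec:basics}

This section introduces the ANNs and the targets. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$-norm. Throughout, $X$ is a standard normal vector in $\R^d$, so that $\|u\|^2=\E|u(X)|^2$.

\subsection{Description of ANNs}

\begin{definition}
An ANN is a tuple $\Phi=((W_1,B_1),\dots,(W_L,B_L))$ with $W_k\in\R^{l_k\times l_{k-1}}$, $B_k\in\R^{l_k}$, $l_0=d$, and $l_L=1$. Its realization with activation $\sigma\colon\R\to\R$ is $\cR_\sigma(\Phi)(x_0)=W_Lx_{L-1}+B_L$, where $x_k=\sigma(W_kx_{k-1}+B_k)$ componentwise for $k<L$. We put $\cH(\Phi)=L-1$ and $\cP(\Phi)=\sum_kl_k(l_{k-1}+1)$, and we let $\size\Phi$ be the largest absolute value of an entry of $\Phi$. If $w_1,\dots,w_{l_1}$ are the rows of $W_1$, then $\cW(\Phi)=\max_j|w_j|$.

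For $\eta\in[0,1]$ the random ANN $\Phi^{\eta,\xi}$ is obtained by replacing each $B_{1,j}$ by $B_{1,j}+\eta|w_j|\xi_j$. Here $\xi_1,\xi_2,\dots$ are independent standard normal variables which are independent of $X$.
\end{definition}

\begin{definition}
We put $\relu(t)=\max\{t,0\}$. The set $\cS$ consists of the logistic, tanh, softplus, GELU, and swish activations, which are given by
\[
\frac1{1+e^{-t}},\qquad \tanh t,\qquad \ln(1+e^t),\qquad t\int_{-\infty}^t\frac{e^{-v^2/2}}{\sqrt{2\pi}}\,dv,\qquad \frac t{1+e^{-t}}.
\]
\end{definition}

Every $\sigma\in\cS$ extends holomorphically to the strip $\{|\operatorname{Im}t|<1\}$ and has a bounded derivative there. We fix a common bound $C_\cS\ge1$ for these derivatives. The lower bound for $\cS$ uses no other property of the activation.

\subsection{The target functions}

\begin{definition}\label{def:target}
Let $d,q\in\N$ with $q\le d/2$, let $\omega>0$, and put $r=\lfloor d/(2q)\rfloor$. We write $x\in\R^d$ as $x=(y_1,z_1,\dots,y_q,z_q,x_*)$ with $y_l,z_l\in\R^r$ and $x_*\in\R^{d-2qr}$, and we define
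\[
F_{d,q,\omega}(x)=\exp\Bigl(\ii\sum_{l=1}^q\cos\bigl(\omega\ip{y_l}{z_l}\bigr)\Bigr),\qquad f_{d,q,\omega}=\operatorname{Re}F_{d,q,\omega}.
\]
The corresponding blocks of $X$ are denoted by $Y_l$, $Z_l$, and $X_*$.
\end{definition}

Note that $r\ge d/(4q)$. Moreover, Markov's inequality gives
\begin{equation}\label{eq:block}
\PP(|Z_l|^2<r/4)\le e^{3r/8}\,\E e^{-3|Z_l|^2/2}=(e^{3/8}/2)^r\le3/4.
\end{equation}

\section{Upper bounds for scalar products on the torus}\label{sec:torus}

The goal of this section is Proposition~\ref{prop:super}, which bounds the correlation between an oscillating product and a superposition of trigonometric polynomials. Its proof combines the rank inequality in Lemma~\ref{lem:rank} with a dimension count. Lemma~\ref{lem:approx} will allow us to apply it to holomorphic inner functions.

We identify functions on $(-\pi,\pi)^p$ with functions on the torus. The measure $ds$ is normalized to have mass one, and $\widehat U(\nu)=\int U(s)e^{-\ii\ip\nu s}ds$. A trigonometric polynomial has degree at most $k$ if all its frequencies $\nu\in\Z^p$ satisfy $|\nu|_1\le k$. For $D\in\N$ and $\theta\in\R^p$ we put
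\[
E_{D,\theta}(s)=\exp\Bigl(\ii\sum_{l=1}^p\cos(\theta_l+Ds_l)\Bigr).
\]

\subsection{Shifted derivatives and scalar products}

\begin{lemma}\label{lem:rank}
Let $p,T,D\in\N$ with $D\ge400T$ and let $\theta\in\R^p$. Let $U$ be a function on the torus whose weak derivatives $\partial^\beta U$, $\beta\in\{0,1\}^p$, are square integrable. Let $\Delta$ be the dimension of the complex span of the functions
\[
e^{\ii\ip\alpha s}\,\partial^\beta U(s),\qquad\alpha\in\{0,\dots,T-1\}^p,\quad\beta\in\{0,1\}^p.
\]
Then
\[
\Bigl|\int U E_{D,\theta}\,ds\Bigr|^2\le\Delta\,\Bigl[\frac{4e^{1/100}}{5T}\Bigr]^p\int|U|^2\,ds.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
For square integrable $V$ let $\cM V$ be the matrix with rows indexed by $(\alpha,\beta)$, columns indexed by $\nu\in\Z^p$, and entries
\[
(\cM V)_{(\alpha,\beta),\nu}=\widehat V(\nu-\alpha)\prod_{l=1}^p\frac{((\nu_l-\alpha_l)/D)^{\beta_l}}{\sqrt{T(1+\nu_l^2/D^2)}},
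\]
where $0^0=1$. Up to a scalar, the row $(\alpha,\beta)$ of $\cM U$ consists of the Fourier coefficients of $e^{\ii\ip\alpha s}\partial^\beta U$, multiplied by weights which depend only on the column. Hence
\begin{equation}\label{eq:rank}
\operatorname{rank}\cM U\le\Delta.
\end{equation}

For $j\in\Z$ put
\[
\mu(j)=\frac1T\sum_{a=0}^{T-1}\frac{1+j^2/D^2}{1+(j+a)^2/D^2}.
\]
The function $t\mapsto\ln(1+t^2)$ is $1$-Lipschitz. Therefore every quotient in this sum, and also $\mu(j)$, lies in $[e^{-T/D},e^{T/D}]$. Summing over $\beta$ and $\alpha$ shows that the Hilbert--Schmidt scalar product satisfies
\begin{equation}\label{eq:HS}
\ip{\cM U}{\cM V}_{\rm HS}=\sum_{\nu\in\Z^p}\widehat U(\nu)\overline{\widehat V(\nu)}\prod_{l=1}^p\mu(\nu_l).
\end{equation}
In particular, $\|\cM U\|_{\rm HS}^2\le e^{pT/D}\int|U|^2ds$.

Next let $e_l(t)=\exp(-\ii\cos(\theta_l+Dt))$, define $g_l$ by $\widehat g_l=\widehat e_l/\mu$, and let $g(s)=\prod_lg_l(s_l)$. By \eqref{eq:HS} and Parseval's identity,
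\begin{equation}\label{eq:pair}
\int UE_{D,\theta}\,ds=\ip{\cM U}{\cM g}_{\rm HS}.
\end{equation}
The matrix $\cM g$ is the tensor product of the matrices $\cM g_l$ formed in one variable. We now bound their operator norms.

The coefficients $\widehat e_l$ vanish outside $D\Z$. The numbers $c_j=|\widehat e_l(jD)|^2$ do not depend on $l$, and they satisfy $c_j=c_{-j}$ and $\sum_jc_j=1$. The mean of $e^{-\ii\cos t}$ is $\sum_{j\ge0}(-1/4)^j/(j!)^2\in[3/4,49/64]$, so $1/2\le c_0\le3/5$. The row $(a,\beta)$ of $\cM g_l$ is supported on the columns in $a+D\Z$. Since $T\le D$, the matrix $(\cM g_l)(\cM g_l)^*$ is block diagonal, with one $2\times2$ block for each $a$. In the order of positive semidefinite matrices, this block satisfies
\[
\frac1T\sum_{j\in\Z}\frac{c_j\,\mu(jD)^{-2}}{1+(j+a/D)^2}\begin{pmatrix}1&j\\j&j^2\end{pmatrix}
\preceq\frac{e^{3T/D}}T\sum_{j\in\Z}\frac{c_j}{1+j^2}\begin{pmatrix}1&j\\j&j^2\end{pmatrix}.
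\]
The last sum is diagonal because $c_j=c_{-j}$. Its diagonal entries are at most $(1+c_0)/2\le4/5$ and $1-c_0\le1/2$. Consequently,
\[
\|\cM g\|_{\rm op}^2\le\bigl[4e^{3T/D}/(5T)\bigr]^p.
\]
By \eqref{eq:rank}, the trace norm of $\cM U$ is at most $\sqrt\Delta\,\|\cM U\|_{\rm HS}$. The square of the modulus of \eqref{eq:pair} is thus at most $\Delta\|\cM U\|_{\rm HS}^2\|\cM g\|_{\rm op}^2$. Since $4T/D\le1/100$, this proves the lemma.
\end{proof}

\subsection{Superpositions of trigonometric polynomials}

The functions arising from ANNs are not periodic, so we need a window. Fix absolute constants $\vartheta\in(0,1)$ and $k_0\in\N$ such that
\begin{equation}\label{eq:window}
\mathfrak w(t)=\max\bigl\{1-(\vartheta^{-1}\sin^2(t/2))^{k_0},\,0\bigr\}
\end{equation}
has mean at least $e^{-1/100}$ on $(-\pi,\pi)$. This holds if first $\vartheta$ is chosen close to $1$ and then $k_0$ is chosen large. The support of $\mathfrak w$ in $(-\pi,\pi)$ is the compact interval $J=\{t\in(-\pi,\pi)\colon\sin^2(t/2)\le\vartheta\}$. On $J$ the window agrees with a trigonometric polynomial of degree $k_0$, and it vanishes at both endpoints.

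For $b\in\R^p$ let $\rho_b$ be the probability density, with respect to $ds$, which is proportional to $e^{\ip bs}\prod_l\mathfrak w(s_l)$ on $(-\pi,\pi)^p$. Since $\mathfrak w$ is even, the normalizing integral is at least $e^{-p/100}$. Hence
\begin{equation}\label{eq:density}
\sup\rho_b\le\exp(\pi|b|_1+p/100).
\end{equation}

\begin{proposition}\label{prop:super}
Let $p,n,m,k,D\in\N$ with $k\ge k_0$ and $D\ge16\cdot10^6k$, and let $\theta,b\in\R^p$ with $|b|_1\le p/100$. For $i\le n$ let $G_i\colon\R^m\to\CC$ be continuous and let $P_i$ be an $\R^m$-valued trigonometric polynomial of degree at most $k$. Then $u=\sum_{i=1}^nG_i\circ P_i$ satisfies
\[
\Bigl|\int u\,E_{D,\theta}\,\rho_b\,ds\Bigr|^2\le n\binom{p+m}m\Bigl[\frac78\Bigr]^p\int|u|^2\rho_b\,ds.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:super}]
By uniform approximation on compact sets we may assume that the $G_i$ are smooth. Let $T=40000k$ and $U=u\rho_b$. The function $U$ is smooth on $J^p$ and vanishes on the boundary of $J^p$ and outside $J^p$. Integrating by parts at most once in each variable produces no boundary terms. So for $\beta\in\{0,1\}^p$ the weak derivative $\partial^\beta U$ is the classical derivative on $J^p$, extended by zero.

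By the chain and product rules, $\partial^\beta U$ is a sum of functions
\[
\mathbf 1_{J^p}(s)\,e^{\ip bs}\,(\partial^\gamma G_i)(P_i(s))\,Q(s),\qquad i\le n,\quad\gamma\in\N_0^m,\quad|\gamma|_1\le p,
\]
where $Q$ is a trigonometric polynomial of degree at most $kp+k_0p\le2kp$. For $\alpha\in\{0,\dots,T-1\}^p$ all frequencies of $e^{\ii\ip\alpha s}Q(s)$ belong to
\[
\Gamma=\Bigl\{\nu\in\Z^p\colon\sum_{l=1}^p\operatorname{dist}(\nu_l,[0,T-1])\le2kp\Bigr\}.
\]
With $\lambda=1/(200k)$ we obtain
\[
\#\Gamma\le e^{2\lambda kp}\Bigl[\sum_{j\in\Z}e^{-\lambda\operatorname{dist}(j,[0,T-1])}\Bigr]^p\le e^{p/100}(T+2/\lambda)^p\le(e^{2/100}T)^p.
\]
The dimension in Lemma~\ref{lem:rank} therefore satisfies $\Delta\le n\binom{p+m}m(e^{2/100}T)^p$. Moreover, \eqref{eq:density} gives $\int|U|^2ds\le e^{(\pi+1)p/100}\int|u|^2\rho_b\,ds$. The claim follows from Lemma~\ref{lem:rank}, because $\frac45e^{(4+\pi)/100}<\frac78$.
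\end{proof}

\subsection{Trigonometric approximation of holomorphic functions}

\begin{lemma}\label{lem:approx}
There is an absolute constant $R_0\ge\pi$ with the following property. Let $p,m,k\in\N$ and let $h\colon\{\zeta\in\CC^p\colon\max_l|\zeta_l|<R_0\}\to\CC^m$ be holomorphic with $|h|\le A$. Then there is a $\CC^m$-valued trigonometric polynomial $P$ of degree at most $k$ such that
\[
\sup_{s\in J^p}|h(s)-P(s)|\le\frac{A\,\vartheta^{(k+1)/2}}{1-\sqrt\vartheta}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
The function $\phi(v)=\arcsin(\sqrt v)/\sqrt{v(1-v)}$ extends holomorphically from $(0,1)$ to the unit disc. For $t\in J$ and $|\lambda|<1/\vartheta$ put
\[
\zeta(\lambda,t)=\lambda\sin(t)\,\phi\bigl(\lambda\sin^2(t/2)\bigr).
\]
Then $\zeta(0,t)=0$ and $\zeta(1,t)=t$. The coefficient of $\lambda^j$ in $\zeta(\lambda,t)$ is a trigonometric polynomial in $t$ of degree at most $j$. Choose $R_0\ge\pi$ larger than the maximum of $|\zeta(\lambda,t)|$ over $|\lambda|\le\vartheta^{-1/2}$ and $t\in J$.

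For $s\in J^p$ expand
\[
h\bigl(\zeta(\lambda,s_1),\dots,\zeta(\lambda,s_p)\bigr)=\sum_{j\ge0}Q_j(s)\lambda^j.
\]
Substitution into the Taylor series of $h$ at the origin shows that $Q_j$ is a trigonometric polynomial of degree at most $j$. Cauchy's estimate gives $|Q_j(s)|\le A\vartheta^{j/2}$. Setting $\lambda=1$, we see that $P=\sum_{j\le k}Q_j$ has the required property.
\end{proof}

\section{Lower bounds for the number of parameters of ANNs with two hidden layers}\label{sec:lower}

In Theorem~\ref{thm:corr} we use Section~\ref{sec:torus} to bound Gaussian correlations for a general class of functions. Together with the norm estimate in Lemma~\ref{lem:norm}, this yields the lower bound for smooth activations in Corollary~\ref{cor:smooth} and the lower bound for perturbed ReLU ANNs in Corollary~\ref{cor:relu}.

\subsection{Upper bounds for Gaussian scalar products}

The next definition describes a second-layer neuron as a function of the first-layer pre-activations.

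\begin{definition}
Let $M,m\in\N$ and $A\ge1$. We call $\psi\colon\R^M\to\CC$ $(m,A)$-regular if for every $t\in\R^M$ there are a holomorphic map $h$ from the open unit polydisc of $\CC^M$ to $\CC^m$ with $|h|\le A$ and an $A$-Lipschitz function $G\colon\CC^m\to\CC$ such that
\[
\psi(t+\zeta)=G(h(\zeta))\qquad\text{for all }\zeta\in(-1,1)^M.
\]
\end{definition}

\begin{theorem}\label{thm:corr}
There is an absolute constant $C_0\ge1$ with the following property. Let $d,q,n,m,M\in\N$ with $q\le d/2$ and $n,M\le e^q$, let $A,R\ge1$, and let
\begin{equation}\label{eq:omega}
\omega\ge C_0\,(q+\ln A)\sqrt{q/d}\,\bigl(1+qR/\sqrt d\bigr).
\end{equation}
Let $w_1,\dots,w_M\in\R^d$ have norm at most $R$, let $\psi_1,\dots,\psi_n\colon\R^M\to\CC$ be $(m,A)$-regular, and assume that $u(x)=\sum_{i=1}^n\psi_i(\ip{w_1}x,\dots,\ip{w_M}x)$ satisfies $\|u\|<\infty$. Then
\[
\bigl|\E[u(X)F_{d,q,\omega}(X)]\bigr|\le3\Bigl[n\binom{q+2m}{2m}\Bigr]^{1/2}e^{-q/128}\,(\|u\|+1).
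\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Write $F=F_{d,q,\omega}$. Let $k\ge k_0$ be the smallest integer with
\begin{equation}\label{eq:k}
nA^2\,\vartheta^{(k+1)/2}/(1-\sqrt\vartheta)\le e^{-q},
\end{equation}
and let $D=16\cdot10^6k$. Then $D$ is at most an absolute constant times $q+\ln A$. Since $r\ge d/(4q)$, condition \eqref{eq:omega} with a sufficiently large $C_0$ ensures that
\begin{equation}\label{eq:small}
\frac{2D}{\omega\sqrt r}\le\frac1{2400}\qquad\text{and}\qquad\frac{12R_0DR\sqrt q}{\omega r}\le1.
\end{equation}

\emph{Step 1: Conditioning.} Let $I=\{l\le q\colon|Z_l|^2\ge r/4\}$ and $p=\#I$. For $l\in I$ put
\[
V_l=Z_l/|Z_l|,\qquad N_l=\ip{Y_l}{V_l},\qquad\tau_l=D/(\omega|Z_l|).
\]
By \eqref{eq:small}, $\tau_l\le1/2400$. Let $\cF_0$ be the sigma-algebra generated by $X_*$, all $Z_l$, the $Y_l$ with $l\notin I$, and the $Y_l-N_lV_l$ with $l\in I$. Given $\cF_0$, the $N_l$ are independent and standard normal.

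On an enlarged probability space take variables $S_l\in J$, $l\in I$, which given $\cF_0$ are independent of each other and of the $N_l$, with densities proportional to $\mathfrak w(t)\exp(\tau_l^2t^2/2)$. Put $N_l'=N_l-\tau_lS_l$. Given $\cF_0$, the density of $(N_l',S_l)$ at $(a,t)$ is proportional to
\[
e^{-(a+\tau_lt)^2/2}\,\mathfrak w(t)\,e^{\tau_l^2t^2/2}=e^{-a^2/2}\,\mathfrak w(t)\,e^{-\tau_lat}.
\]
Let $\cF$ be generated by $\cF_0$ and the $N_l'$. It follows that, given $\cF$, the vector $S=(S_l)_{l\in I}$ has the density $\rho_b$ with $b_l=-\tau_lN_l'$.

Let $X'$ be obtained from $X$ by replacing $Y_l$ by $Y_l-\tau_lS_lV_l$ for all $l\in I$. Then $X'$ is $\cF$-measurable. Denote by $w_{j,l}\in\R^r$ the block of $w_j$ which multiplies $y_l$. For $j\le M$ and $l\in I$ we have
\begin{equation}\label{eq:restrict}
\ip{w_j}X=\ip{w_j}{X'}+L_j(S),\qquad\omega\ip{Y_l}{Z_l}=\theta_l+DS_l,
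\end{equation}
where
\[
L_j(s)=\frac D\omega\sum_{l\in I}\frac{\ip{w_{j,l}}{Z_l}}{|Z_l|^2}\,s_l,\qquad\theta_l=\omega|Z_l|N_l'.
\]
In particular, $F(X)$ equals $E_{D,\theta}(S)$ times an $\cF$-measurable number of modulus one.

\emph{Step 2: A likely event.} Let $\Omega\in\cF$ be the event that
\[
p\ge q/8,\qquad\sum_{l\in I}|N_l'|\le3q,\qquad\max_{j\le M}\sum_{l=1}^q|\ip{w_{j,l}}{Z_l}|\le3R\sqrt q.
\]
By \eqref{eq:block} and Hoeffding's inequality, the first condition fails with probability at most $e^{-q/32}$. For the other two we write a sum of at most $q$ absolute values as the maximum of at most $2^q$ signed sums and use the Gaussian tail bound. Since $|N_l'|\le|N_l|+1$, the second condition fails with probability at most $2^qe^{-2q}$. Every signed sum in the third condition is centered normal with variance at most $R^2$, so this condition fails with probability at most $M2^qe^{-9q/2}$. Hence
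\begin{equation}\label{eq:bad}
\PP(\Omega^c)\le3e^{-q/32}.
\end{equation}

\emph{Step 3: The estimate on $\Omega$.} Fix values of the conditioning variables for which $\Omega$ holds. Then $|b|_1\le q/800\le p/100$. The coefficients of each $L_j$ have $\ell^1$-norm at most $12DR\sqrt q/(\omega r)$. By \eqref{eq:small}, the map $L=(L_1,\dots,L_M)$ thus sends the open polydisc of radius $R_0$ into the open unit polydisc.

We use the regularity of the $\psi_i$ at the point $(\ip{w_j}{X'})_{j\le M}$. Together with \eqref{eq:restrict} it gives
\[
u(X)=\sum_{i=1}^nG_i\bigl(h_i(L(S))\bigr),
\]
where $G_i$ is $A$-Lipschitz and $h_i\circ L$ satisfies the assumptions of Lemma~\ref{lem:approx}. Let $P_i$ be the approximation of $h_i\circ L$ from that lemma and put $\widetilde u=\sum_iG_i\circ P_i$. By \eqref{eq:k}, $|u(X)-\widetilde u(S)|\le e^{-q}$.

The real and imaginary parts of $P_i$ form an $\R^{2m}$-valued trigonometric polynomial of degree at most $k$. So Proposition~\ref{prop:super} applies to $\widetilde u$. Put $K=[n\binom{q+2m}{2m}]^{1/2}$ and note that $(7/8)^{p/2}\le e^{-q/128}$. We conclude that on $\Omega$
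\[
\bigl|\E[u(X)F(X)\mid\cF]\bigr|\le Ke^{-q/128}\Bigl(\E[|u(X)|^2\mid\cF]^{1/2}+e^{-q}\Bigr)+e^{-q}.
\]
We integrate over $\Omega$ and use the Cauchy--Schwarz inequality and \eqref{eq:bad} on $\Omega^c$. This yields
\[
|\E[u(X)F(X)]|\le Ke^{-q/128}(\|u\|+e^{-q})+e^{-q}+\sqrt3\,e^{-q/64}\|u\|,
\]
which implies the assertion.
\end{proof}

\subsection{Lower bounds for the norms of the target functions}

\begin{lemma}\label{lem:norm}
In the setting of Definition~\ref{def:target} assume that $\omega\sqrt r\ge20$. Then $\|f_{d,q,\omega}\|^2\ge\frac12\bigl(1-(7/8)^q\bigr)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $a=\E\exp(2\ii\cos(\omega\ip{Y_1}{Z_1}))$. By independence, $\|f_{d,q,\omega}\|^2=\frac12(1+\operatorname{Re}a^q)$. The function $e^{2\ii\cos t}$ has mean $\sum_{j\ge0}(-1)^j/(j!)^2\in[0,1/4]$, and its Fourier coefficients have modulus at most one. Given $Z_1$ with $|Z_1|^2\ge r/4$, the variable $\omega\ip{Y_1}{Z_1}$ is centered normal with variance at least $100$. The conditional expectation of $\exp(2\ii\cos(\omega\ip{Y_1}{Z_1}))$ then has modulus at most $\frac14+2\sum_{j\ge1}e^{-50j^2}\le\frac12$. By \eqref{eq:block} we obtain $|a|\le7/8$.
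\end{proof}

\subsection{ANNs with smooth activations}

\begin{corollary}\label{cor:smooth}
There is an absolute constant $C$ with the following property. Let $\sigma\in\cS$, let $d,q\in\N$ with $C\le q\le d/2$, let $R\ge1$, $\Lambda\ge q$, and let $\omega\ge C\Lambda\sqrt{q/d}\,(1+qR/\sqrt d)$. Then every ANN $\Phi$ with $\cH(\Phi)\le2$, $\cW(\Phi)\le R$, $\size\Phi\le e^\Lambda$, and $\|\cR_\sigma(\Phi)-f_{d,q,\omega}\|\le1/2$ satisfies $\cP(\Phi)>e^{q/128}$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Write $f=f_{d,q,\omega}$ and $u=\cR_\sigma(\Phi)$, and suppose that $\cP(\Phi)\le e^{q/128}$. The function $u$ is Lipschitz, so $\|u\|<\infty$. Let $w_1,\dots,w_M$ be the rows of $W_1$ and put $A=C_\cS e^{q+\Lambda}$.

If $\cH(\Phi)=2$, then $u$ has the form in Theorem~\ref{thm:corr} with $n=l_2$ and
\[
\psi_i(t)=B_3/n+W_{3,1,i}\,\sigma(a_i(t)),\qquad a_i(t)=B_{2,i}+\sum_{j=1}^MW_{2,i,j}\,\sigma(t_j+B_{1,j}).
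\]
Given $t$, take $h(\zeta)=a_i(t+\zeta)-a_i(t)$ and $G(v)=B_3/n+W_{3,1,i}\,\sigma(a_i(t)+\operatorname{Re}v)$. Then $h$ is holomorphic on the unit polydisc with $|h|\le C_\cS Me^\Lambda$, and $G$ is $C_\cS e^\Lambda$-Lipschitz. So $\psi_i$ is $(1,A)$-regular. If $\cH(\Phi)\le1$, the same holds with $n=1$ and an affine function $G$.

For large $C$ we have $q+\ln A\le4\Lambda$, so Theorem~\ref{thm:corr} applies. Since $u$ is real-valued, it gives $|\E[u(X)f(X)]|\le\beta(\|u\|+1)$ with $\beta=3(q+1)e^{-q/256}$. Therefore
\[
\|u-f\|^2\ge\|f\|^2-2\beta(\|u\|+1)+\|u\|^2\ge\|f\|^2-2\beta-\beta^2.
\]
Moreover, $\omega\sqrt r\ge Cq/2$. Lemma~\ref{lem:norm} thus shows that the right-hand side exceeds $1/4$ if $C$ is large enough. This contradicts the assumption.
\end{proof}

\subsection{ReLU ANNs with perturbed first layers}

\begin{corollary}\label{cor:relu}
There is an absolute constant $C$ with the following property. Let $d,q\in\N$ with $C\le q\le d/2$, let $\eta\in(0,1]$, and let $\omega\ge Cq\sqrt{q/d}\,(1+q/(\eta\sqrt d))$. Then every ANN $\Phi$ with $\cH(\Phi)=2$ and $\E\|\cR_\relu(\Phi^{\eta,\xi})-f_{d,q,\omega}\|^2\le1/4$ satisfies $\max\{\cP(\Phi),\size\Phi\}>e^{q/2000}$.
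\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Write $F=F_{d,q,\omega}$, $f=f_{d,q,\omega}$, and $N=e^{q/2000}$, and suppose that $\cP(\Phi)\le N$ and $\size\Phi\le N$. Let $w_1,\dots,w_M$ be the rows of $W_1$. The second-layer pre-activations of $\Phi^{\eta,\xi}$ at the input $X$ are
\[
a_i=B_{2,i}+\sum_{j=1}^MW_{2,i,j}\,\relu\bigl(\ip{w_j}X+B_{1,j}+\eta|w_j|\xi_j\bigr).
\]
Since $d,M\le N$, we have $(\E a_i^2)^{1/2}\le4N^4$.

\emph{Step 1: Exponentials of pre-activations.} Fix $i$ and $\lambda\in\R$. For $v\in\R$ put
\[
\chi_j(v)=\E\exp\Bigl(\ii\lambda W_{2,i,j}\,\relu\bigl(\eta|w_j|(v+\xi_j)+B_{1,j}\bigr)\Bigr).
\]
Let $\widetilde w_j=32w_j/(\eta|w_j|)$ if $w_j\ne0$, and let $\widetilde w_j=0$ otherwise. By the independence of the $\xi_j$,
\[
\E[e^{\ii\lambda a_i}\mid X]=e^{\ii\lambda B_{2,i}}\,\psi\bigl(\ip{\widetilde w_1}X,\dots,\ip{\widetilde w_M}X\bigr),\qquad\psi(t)=\prod_{j=1}^M\chi_j(t_j/32).
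\]

We claim that $\psi$ is $(2,6M)$-regular. Each $\chi_j$ is the convolution of a function of modulus one with the standard normal density. It therefore extends to an entire function with $|\chi_j(v)|\le\exp((\operatorname{Im}v)^2/2)$. The Schwarz lemma gives
\[
|\chi_j(v+\zeta/32)-\chi_j(v)|\le1/8\qquad\text{for }v\in\R,\ |\zeta|<1.
\]
Fix $t\in\R^M$, and call $j$ small if $|\chi_j(t_j/32)|<1/2$. The product $Q(\zeta)$ of the factors $\chi_j((t_j+\zeta_j)/32)$ over the small indices is holomorphic and bounded by $1$ on the unit polydisc. Each remaining factor, divided by its value at $\zeta_j=0$, stays within $1/4$ of $1$. Such a factor has a holomorphic logarithm of modulus at most $\ln2+\pi+1/3\le5$. Let $H(\zeta)$ be the sum of these logarithms, so that $|H|\le5M$.

For real $\zeta$ we have $\psi(t+\zeta)=Q(\zeta)e^{H(\zeta)}$ and $\operatorname{Re}H(\zeta)\le0$. The claim follows with $h=(Q,H)$ and the $2$-Lipschitz function
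\[
G(v_1,v_2)=\frac{v_1}{\max\{1,|v_1|\}}\exp\bigl(\min\{\operatorname{Re}v_2,0\}+\ii\operatorname{Im}v_2\bigr).
\]
For large $C$, Theorem~\ref{thm:corr} applies with $n=1$, $m=2$, $A=6M$, and $R=32/\eta$. Since $|\psi|\le1$, it gives for all $i$ and $\lambda$ that
\begin{equation}\label{eq:char}
|\E[e^{\ii\lambda a_i}F(X)]|\le\beta:=6(q+1)^2e^{-q/128}.
\end{equation}
We may assume that $\beta\le1$.

\emph{Step 2: From exponentials to ReLU neurons.} For $K>0$ let $\relu_K$ be the $4K$-periodic function which equals $\max\{K-|t-K|,0\}$ on $[-K,3K]$. It agrees with $\relu$ on $[-K,K]$, and $|\relu(t)-\relu_K(t)|\le t^2/K$ for all $t$. The centered tent function has nonnegative Fourier coefficients, so the moduli of the Fourier coefficients of $\relu_K$ sum to $K$. With $K=4N^4/\sqrt\beta$, inequality \eqref{eq:char} yields
\[
|\E[\relu(a_i)F(X)]|\le K\beta+16N^8/K=8N^4\sqrt\beta.
\]
We sum over the second layer and use \eqref{eq:char} with $\lambda=0$ for the output bias. This gives $|\E[\cR_\relu(\Phi^{\eta,\xi})(X)F(X)]|\le9N^6\sqrt\beta$, and hence
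\[
\E\|\cR_\relu(\Phi^{\eta,\xi})-f\|^2\ge\|f\|^2-18N^6\sqrt\beta.
\]
Since $6/2000<1/256$, the last term tends to zero as $q\to\infty$. By Lemma~\ref{lem:norm} the right-hand side exceeds $1/4$ if $C$ is large enough, which is a contradiction.
\end{proof}

\section{Upper bounds for the number of parameters of ANNs with three hidden layers}\label{sec:upper}

Proposition~\ref{prop:upper} approximates the target with one hidden layer for each of its three nonlinear operations. It uses two standard constructions, Lemmas~\ref{lem:lip} and~\ref{lem:inner}. We include their proofs to keep track of the parameter bounds and the perturbation. In this section $C$ denotes absolute constants which may change from line to line.

\subsection{ANN approximations for univariate functions and inner products}

\begin{lemma}\label{lem:lip}
Let $\sigma\in\cS\cup\{\relu\}$, $K\ge1$, $h\in(0,1]$, and let $g\colon\R\to[-1,1]$ be $L$-Lipschitz and constant on each of $(-\infty,-K]$ and $[K,\infty)$. Then there is an ANN with one input, one hidden layer of at most $CK/h$ neurons, and parameters bounded by $CK/h$, whose realization differs from $g$ by at most $CLh$ on $\R$.
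\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Let $\varrho=\sigma$ for the logistic activation, $\varrho=(1+\sigma)/2$ for tanh, and $\varrho(t)=\sigma(t+1)-\sigma(t)$ otherwise. In each case $|\varrho(t)-\mathbf 1_{[0,\infty)}(t)|\le Ce^{-|t|/2}$. With $t_j=-K+jh$ consider
\[
g(-K)+\sum_{j=1}^{\lceil2K/h\rceil}\bigl(g(t_j)-g(t_{j-1})\bigr)\,\varrho\bigl((t-t_j)/h\bigr).
\]
With $\mathbf 1_{[0,\infty)}$ in place of $\varrho$, this differs from $g(t)$ by at most $Lh$. Passing to $\varrho$ adds an error of at most $CLh\sum_je^{-|t-t_j|/(2h)}\le CLh$.
\end{proof}

\begin{lemma}\label{lem:inner}
Let either $\sigma\in\cS$ and $\eta=0$, or $\sigma=\relu$ and $\eta\in[0,1]$. Let $r\in\N$, let $1/h\in\N$, and let $Y,Z$ be independent standard normal vectors in $\R^r$ which are independent of $\xi$. Then there is an ANN $\Psi$ with one hidden layer of at most $Crh^{-4}$ neurons, first-layer parameters in $[-1,1]$, and $\size\Psi\le Ch^{-2}$, such that
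\[
\E\bigl|\cR_\sigma(\Psi^{\eta,\xi})(Y,Z)-\ip YZ\bigr|\le Crh.
\]
The error bound persists if each hidden neuron is replaced by several copies which share its outgoing weight equally.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
For scalars $y,z$ we have $yz=\frac12(t_+^2-t_-^2)$ with $t_\pm=(y\pm z)/\sqrt2$. Additive constants cancel in this difference. It therefore suffices to approximate $t^2+\eta^2$ with mean absolute error $Ch$ for a standard normal input $t$.

If $\sigma\in\cS$, then $\sigma$ is analytic and not affine, so we can fix $b\in[-1,1]$ with $\sigma''(b)\ne0$. By Cauchy's estimate $\sigma'''$ is bounded on $\R$. Taylor's theorem gives
\[
\Bigl|\frac{\sigma(b+ht)+\sigma(b-ht)-2\sigma(b)}{h^2\sigma''(b)}-t^2\Bigr|\le Ch|t|^3.
\]

If $\sigma=\relu$, let
\[
Q(t)=2\sum_{j=1}^{h^{-2}}\bigl[\relu(ht-jh^2)+\relu(-ht-jh^2)\bigr].
\]
This is a Riemann sum with step $h$ for $t^2=2\int_0^\infty\relu(|t|-v)\,dv$, truncated at $v=1/h$. Hence $|Q(t)-t^2|\le h(2|t|+|t|^3)$. Replace each neuron by the average of at least $h^{-2}$ copies. Given $t$, the perturbed output has mean $\E[Q(t+\eta\xi_1)\mid t]$, which differs from $t^2+\eta^2$ by at most $Ch(1+|t|^3)$. Each perturbed neuron has conditional variance at most $h^2\eta^2$, so the output has conditional variance at most $8h^2\eta^2$. This proves both assertions.
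\end{proof}

\subsection{ANN approximations for the target functions}

\begin{proposition}\label{prop:upper}
Let either $\sigma\in\cS$ and $\eta=0$, or $\sigma=\relu$ and $\eta\in[0,1]$. Let $d,q\in\N$ with $q\le d/2$, let $\omega>0$, and let $\varepsilon\in(0,1]$. Then there is an ANN $\Phi$ with $\cH(\Phi)=3$, $\size\Phi\le1$, $\cP(\Phi)\le C(d(1+\omega)/\varepsilon)^C$, and $\E\|\cR_\sigma(\Phi^{\eta,\xi})-f_{d,q,\omega}\|^2\le\varepsilon^2$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $1/h\in\N$ be chosen below. Let $g_1(t)=\cos(\omega t)$ on $[-1/h,1/h]$ and $g_2(t)=\cos t$ on $[-q,q]$, and extend both continuously by constants. Let $\widetilde g_1,\widetilde g_2$ be their approximations from Lemma~\ref{lem:lip}. Let $U_l$ be the approximation of $\ip{Y_l}{Z_l}$ from Lemma~\ref{lem:inner}. Then
\[
U=\widetilde g_2\Bigl(\sum_{l=1}^q\widetilde g_1(U_l)\Bigr)
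\]
is the perturbed output of an ANN with three hidden layers. With $f=f_{d,q,\omega}$ we have
\[
|U-f(X)|\le Ch+\sum_{l=1}^q\Bigl(C\omega h+\omega|U_l-\ip{Y_l}{Z_l}|+2\cdot\mathbf 1_{\{|\ip{Y_l}{Z_l}|>1/h\}}\Bigr).
\]
Since $\E\ip{Y_l}{Z_l}^2=r$ and $qr\le d$, Chebyshev's inequality gives $\E|U-f(X)|\le Cd(1+\omega)h$. For small $h$ we also have $|\widetilde g_2|\le2$ on $\R$, and thus $|U-f(X)|\le3$. So a choice of $1/h$ of order $d(1+\omega)\varepsilon^{-2}$ gives $\E|U-f(X)|^2\le\varepsilon^2$.

The first-layer parameters of this ANN lie in $[-1,1]$. Its widths and its other parameters are bounded by an integer $N\le C(d/h)^C$. Replace each hidden neuron by $N$ copies and divide its outgoing weights by $N$. All weights then lie in $[-1,1]$, and by Lemma~\ref{lem:inner} the error estimate remains valid.

Finally, add $2N$ neurons with zero incoming weights and bias $1$ to each hidden layer. They are not affected by the perturbation and have the output $\sigma(1)\ge1/2$. With outgoing weights in $[-1,1]$ they can therefore replace the original biases of the following layer. The resulting ANN has the required properties.
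\end{proof}

\section{Lower and upper bounds for the number of ANN parameters}\label{sec:main}

We now collect the results of Sections~\ref{sec:lower} and~\ref{sec:upper} in Theorem~\ref{thm:main}, and then specialize its parameters to obtain the theorems of the introduction.

\subsection{The separation for specified target functions}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\sigma\in\cS$, let $d,q\in\N$ with $C\le q\le d/2$, let $R\ge1$, $\Lambda\ge q$, $\eta=1/R$, let
\[
\omega\ge C\Lambda\sqrt{q/d}\,\bigl(1+qR/\sqrt d\bigr),
\]
and let $f=f_{d,q,\omega}$. Then
\begin{enumerate}
\item $f$ is smooth, and $|f(x)|\le1$ and $|\nabla f(x)|\le\omega|x|$ for all $x\in\R^d$,
\item for every $\varepsilon\in(0,1]$ there are ANNs $\Phi$ and $\Psi$, each with three hidden layers and at most $C(d(1+\omega)/\varepsilon)^C$ parameters, all in $[-1,1]$, such that
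\[
\|\cR_\sigma(\Phi)-f\|\le\varepsilon\qquad\text{and}\qquad\E\|\cR_\relu(\Psi^{\eta,\xi})-f\|^2\le\varepsilon^2,
\]
\item every ANN $\Phi$ with $\cH(\Phi)\le2$, $\cW(\Phi)\le R$, $\size\Phi\le e^\Lambda$, and $\|\cR_\sigma(\Phi)-f\|\le1/2$ satisfies $\cP(\Phi)>e^{q/128}$, and
\item every ANN $\Psi$ with $\cH(\Psi)=2$ and $\E\|\cR_\relu(\Psi^{\eta,\xi})-f\|^2\le1/4$ satisfies $\max\{\cP(\Psi),\size\Psi\}>e^{q/2000}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The chain rule gives $|\nabla_{y_l}f(x)|\le\omega|z_l|$ and $|\nabla_{z_l}f(x)|\le\omega|y_l|$, which proves item (i). Item (ii) follows from Proposition~\ref{prop:upper}, item (iii) from Corollary~\ref{cor:smooth}, and item (iv) from Corollary~\ref{cor:relu}.
\end{proof}

Theorem~\ref{thm:main} also covers targets with very small gradients. For large $d$ take $q=\Lambda=\lceil(\ln d)^2\rceil$, $R=\sqrt d/q$, and the smallest admissible $\omega$. The target is then $O((\ln d)^3)$-Lipschitz on the ball of radius $2\sqrt d$. Item (iii) gives the superpolynomial lower bound $d^{(\ln d)/128}$ for ANNs with first-layer norms up to $\sqrt d/q$ and parameters up to $d^{\ln d}$.

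\subsection{The separation for prescribed polynomial bounds}

\begin{proof}[Proof of Theorems~\ref{thm:intro} and~\ref{thm:intro2}]
Let $C_1$ be the constant of Theorem~\ref{thm:main}. Put $q=\lfloor d^\delta/2\rfloor$, $\Lambda=d^\delta$, and $R=d^\kappa$. For all sufficiently large $d$ we have $\max\{C_1,d^\delta/3\}\le q\le d/2$. For these $d$ let $f_d=f_{d,q,\omega}$ with
\[
\omega=C_1\Lambda\sqrt{q/d}\,\bigl(1+qR/\sqrt d\bigr)\le C_1d^{3\delta/2}\bigl(1+d^{\kappa+\delta-1/2}\bigr)/\sqrt d,
\]
and let $f_d=0$ for the remaining $d$. The number $\omega$ is polynomially bounded in $d$, and we have $q/128\ge d^\delta/400$ and $q/2000\ge d^\delta/6000$. All assertions now follow from Theorem~\ref{thm:main}, with a constant $C$ which depends only on $\kappa$ and $\delta$.
\end{proof}

\end{document}
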